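# Randomized mirror descent with δ-subgradients at accuracies below δ

Claude

*Autonomous unpublished manuscript*

In nonsmooth convex programming, an approximate subgradient can be much easier to obtain than an exact one. A *δ-subgradient* of $f$ at $x$ is a vector $\nabla_\delta f(x)$ such that

$$f(y)\ge f(x)+\langle\nabla_\delta f(x),y-x\rangle-\delta\qquad\text{for all }y\in\mathbb R^n .$$

For example, any subgradient of a convex model $f_0$ with $f-\delta\le f_0\le f$ has this property.

Stonyakin [1] showed that adaptive mirror descent keeps its iteration count with δ-subgradients, at the price of an additive error $\delta$. The same floor appears for other methods [2, 3]. The algorithms of [1] also use exact function values, and these determine the solution to any accuracy. We ask what δ-subgradients are worth when the required accuracy $\varepsilon$ is smaller than $\delta$.

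Let $f$ be convex and $M$-Lipschitz on Euclidean $\mathbb R^n$. We minimize it over a known nonempty closed convex set $Q$ contained in the ball of radius $R$ about the origin. One *call* at $x\in\mathbb R^n$ returns $f(x)$ and $\nabla_\delta f(x)$, where $\nabla_\delta f$ is an arbitrary measurable selection. Only calls are counted. We take $M=R=1$; in general, divide $\varepsilon$ and $\delta$ by $MR$.

For $\varepsilon<\delta$ one can discard the δ-subgradients. Values alone give $\tilde O(n\min\{n,\varepsilon^{-2}\})$ calls [4, 5], which is optimal up to logarithms for randomized methods that use only values [6] (see also [7]). To my knowledge, this was also the best bound for the present oracle. Methods that combine values with inexact gradient information, such as [8, 9], rely on smoothness or on correlation with the true gradient. Here the oracle may return the zero vector at every point where $f$ is within $\delta$ of its global minimum.

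We prove that nevertheless

$$\tilde O\!\left(\frac{n}{\varepsilon^2}\,\max\{\delta,\varepsilon^{1/8}\}\right)\tag{1}$$

calls suffice for every $f$ and $Q$ (Theorem 1.1), also under a functional constraint (Corollary 1.1). Thus δ-subgradients multiply the optimal derivative-free rate $n/\varepsilon^2$ by $\delta$, however far $\varepsilon$ lies below $\delta$, and they give a polynomial gain even just below $\delta$. Randomization is necessary: in high dimension, deterministic methods need $\Omega(n/\varepsilon^2)$ calls for every $\varepsilon<\delta$ (Theorem 1.2).

The proof finds coordinates in which a sublevel set has small Gaussian width and each gradient splits into two parts. One part lies in a set of small width, so it can be recovered from few values. The other is bounded, and we measure it with exactly Gaussian noise. That noise is large, but it can drive a Langevin chain. The chain gives accurate gradients, on average, of one fixed smooth convex function, which we minimize by an accelerated mirror descent with only $1/\delta$ steps.

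Several tools are borrowed: recovery governed by Gaussian width [14], multilevel debiasing [15] (combined with acceleration in [16]), Langevin estimation of a smoothed objective [17] and its convex analysis [13], Gaussian smoothing of a mirror map [18], finite differences at random points [19], and Nesterov's accelerated scheme [20].

We write $B$ for the unit ball, $G$ for a standard Gaussian vector, $H_T$ for the support function of a set $T$, and $w(T)=\mathbb E H_T(G)$. Put $L=\log(n/\varepsilon)$. The notation $\tilde O$ hides powers of $L$, and all constants are absolute. Besides Gaussian concentration, we use four known facts.

**(F1)** If $AA^\top\preceq A'A'^\top$ and $\chi$ is convex, then $\mathbb E\chi(AG)\le\mathbb E\chi(A'G)$.

**(F2)** If the uniform law on a convex body $T\subset\mathbb R^n$, $n\ge2$, has mean $\bar c$ and covariance $\Sigma$, then

$$\mathbb E\|\Sigma^{1/2}G\|_{T-\bar c}=O(\sqrt{\log n}),\qquad \mathbb E H_T(\Sigma^{-1/2}G)=O(n\sqrt{\log n}).$$

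Here $\|\cdot\|_{T-\bar c}$ is the gauge, and $T$ need not be symmetric. See [10] and [11, Theorems 1.1 and 1.4].

**(F3)** If $X$ has a log-concave density with respect to $\mathcal N(x,\sigma^2I)$, then $\mathbb E\chi(X-\mathbb EX)\le\mathbb E\chi(\sigma G)$ for convex $\chi$ [12].

**(F4)** Let $\operatorname{Ent}\mu=\int\mu\log\mu$, and let $W_2$ be the Wasserstein distance. If $\mu,\pi$ have finite second moments and $\mu'=\mu*\mathcal N(0,\sigma^2I)$, then [13]

$$W_2^2(\mu',\pi)\le W_2^2(\mu,\pi)+\sigma^2(\operatorname{Ent}\pi-\operatorname{Ent}\mu').$$

To prove (1), we make some reductions. Increasing $\delta$ only weakens the oracle, so assume $\varepsilon\le\delta^8$. If $\delta$ exceeds a small constant, (1) follows from [5]. If $n<\delta^{-2}$, it follows from [4]. So let $\delta$ be small and $n\ge\delta^{-2}$; in particular, $L$ is large.

Replace $f$ by $(f+2\operatorname{dist}(\cdot,Q))/3$. The new function is 1-Lipschitz, does not increase under projection onto $Q$, and has a global minimizer $x_*\in B$. With $f_*=f(x_*)$, it satisfies $f(x)\ge f_*+(|x|-1)/3$. The subgradient method reaches error $2\delta$ in $O(\delta^{-2})$ calls [1]. After adding a constant to $f$ we may therefore assume $\delta\le f_*\le3\delta$. Put

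$$K=\{f\le4\delta\},\qquad K'=\{f\le9\delta\}\subset2B,\qquad \omega=L^3\sqrt{n\delta}.$$

The first lemma constructs the coordinates.

**Lemma 1.1.** *With $\tilde O(n\delta^{-5})$ calls one can find $c\in2B$ and a matrix $S$ with $\|S^{-1}\|\le1$ and $\|S\|\le2\delta^{-1/2}$ such that, with probability at least $0.99$,*

$$f(c)\le C_0\delta,\qquad w(S^{-1}K)\le\omega,\qquad w\big((S-I)^\top D\big)\le\omega .\tag{2}$$

*Here $D=\{p:\langle p,y-c\rangle\le f(y)\text{ for all }y\}$.*

*Proof.* 1) For a unit vector $v$, we can find $z\in K'$ with $\langle v,z\rangle\ge H_K(v)$ in $O(\delta^{-3})$ calls. For each $t\in\delta\mathbb Z\cap[-3,2]$, minimize $\max\{f(z)-4\delta,\ t-\langle v,z\rangle\}$ over $2B$ to error $2\delta$ by the subgradient method. Take the largest $t$ for which the value found is at most $2\delta$. Then $t\ge H_K(v)-\delta$, so its point satisfies $f(z)\le6\delta$ and $\langle v,z\rangle\ge H_K(v)-3\delta$. Add $3\delta v$ to this point.

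2) Put $r=\sqrt{\delta/n}$ and $w_0=L^2\sqrt{n\delta}$. Let $S_j$ be any matrix with the two norm bounds of the lemma. We claim that some $c^\circ\in2B$ and some orthogonal projection $P$ satisfy

$$\mathbb Ef(c^\circ+rS_jPG)\le11\delta,\qquad \mathbb EH_{S_j^{-1}K'}((I-P)G)=O(w_0).\tag{3}$$

Apply (F2) to $T=S_j^{-1}K'$. Let $c^\circ=S_j\bar c$ and $\rho=L^{3/2}r$, and let $P$ be the spectral projection of $\Sigma^{1/2}$ for $[\rho,\infty)$. Since $I-P\preceq\rho^2\Sigma^{-1}$, (F1) gives the second bound.

Since $\rho^2P\preceq\Sigma$, the function $\|\rho PG\|_{T-\bar c}$ has mean $O(\sqrt L)$. It is a nonnegative supremum of linear forms, and $\mathbb E\langle a,G\rangle_+=|a|/\sqrt{2\pi}$, so its Lipschitz constant is also $O(\sqrt L)$. By concentration it is at most $L^{3/2}$ with probability at least $1-\delta^2$. On this event, $c^\circ+rS_jPG\in K'$. Cauchy–Schwarz now bounds the first mean by $9\delta+r\|S_j\|\sqrt n\,\delta\le11\delta$.

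3) On the set $|c|\le2$, $0\preceq A\preceq I$, consider the convex function

$$\Phi(c,A)=\delta^{-1}\,\mathbb Ef(c+rS_jAG)+w_0^{-1}\,\mathbb EH_{S_j^{-1}K}((I-A)G).$$

Both terms are nonnegative. At a current point $(c,A)$, draw $G$ and call the oracle at $x=c+rS_jAG$. Obtain $z$ from step 1 for the direction $S_j^{-\top}(I-A)G$. Form the affine function

$$\ell(c',A')=\frac{f(x)-\delta+\langle\nabla_\delta f(x),c'+rS_jA'G-x\rangle}{\delta}+\frac{\langle S_j^{-1}z,(I-A')G\rangle}{w_0}.$$

Then $\mathbb E\ell(c,A)\ge\Phi(c,A)-1$, while $\mathbb E\ell(c^\circ,P)\le O(1)$ by (3).

In the norm $(|c|^2+\|A\|_F^2/n)^{1/2}$, the domain has diameter $O(1)$ and $\ell$ is $O((1+|G|)/\delta)$-Lipschitz. Hence $\lceil n/\delta^2\rceil$ steps of projected gradient descent on these affine functions have expected average regret $O(1)$. The average iterate $(c_j,A_j)$ satisfies $\mathbb E\Phi(c_j,A_j)=O(1)$.

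4) Start from $S_0=I$ and set $S_{j+1}=S_j(I-A_j/2)^{-1}$ for $0\le j<J=\lceil\frac12\log_2(1/\delta)\rceil$. The norm bounds hold throughout. Take $S=S_J$ and $c=J^{-1}\sum_jc_j$.

Since $I-A_j/2=\frac12I+\frac12(I-A_j)$,

$$\mathbb E\,w(S_{j+1}^{-1}K)\le\tfrac12\,\mathbb E\,w(S_j^{-1}K)+O(w_0).$$

As $w(K)\le2\sqrt n$, we get $\mathbb E\,w(S^{-1}K)=O(w_0)$.

Also $S_{j+1}-S_j=S_jA_j(2I-A_j)^{-1}$. By (F1), $\mathbb Ef(c_j+r(S_{j+1}-S_j)G)=O(\delta)$. Averaging over $j$ gives

$$\mathbb Ef\big(c+\tfrac rJ(S-I)G\big)=O(\delta).$$

By Markov's inequality, with probability $0.99$ both bounds hold for the computed $c,S$, with larger constants. Now (2) follows from Jensen's inequality and from $H_D(y)\le f(c+y)$. ∎

From now on assume (2). Note that $0\in D\subset B$. We next modify $f$ so that all its subgradients lie in $D$.

**Lemma 1.2.** *Let $F(x)=\inf_{t\ge1}t\,f(c+(x-c)/t)$.*

*(a) $F$ is convex, $f_*\le F\le f$, and all subgradients of $F$ belong to $D$.*

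*(b) For $0<\kappa<1$, the value $F(x)$ can be computed within $\kappa$ using $O(\log\frac{2+|x|}{\delta\kappa})$ calls. One of them is made at a point where $f\le F(x)+\kappa$.*

*(c) Put $C_1=4(C_0+2)$. For any $v$, $O(L)$ calls give $q\in C_1D$ with $\langle q,v\rangle\ge H_D(v)$.*

*Proof.* 1) The function under the infimum is jointly convex in $(x,t)$, and $f>0$. This gives convexity and both bounds. Replacing $t$ by $2t$ shows that $F(c+2(x-c))\le2F(x)$. Hence every $p\in\partial F(x)$ satisfies $\langle p,x-c\rangle\le F(x)$. Adding the subgradient inequality gives $\langle p,y-c\rangle\le F(y)\le f(y)$.

2) Since $f\ge\delta$, only $t\le f(x)/\delta$ matters. The function of $t$ is convex and $O(1+|x|)$-Lipschitz. Golden-section search proves (b).

3) Let $|v|=1$. Let $t$ be the first of $\delta,2\delta,4\delta,\dots$ with $f(c+tv)>(C_0+2)\delta$. Then $2\delta\le t=O(1)$, and the preceding point gives $H_D(v)\le2(C_0+2)\delta/t$.

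Put $x=c+tv$, $p=\nabla_\delta f(x)$ and $\ell(y)=f(x)-\delta+\langle p,y-x\rangle$. The number $s=t\langle p,v\rangle=\ell(x)-\ell(c)$ is at least $\delta$, and $\ell(c)\ge-s$. With $a=\delta/(2s)\le1/2$, the affine function $a\ell+(1-a)\delta$ lies below $f$ and is nonnegative at $c$. Thus $ap\in D$. Since $\langle ap,v\rangle=\delta/(2t)$, we can take $q=C_1ap$. ∎

The next lemma turns linear measurements into Gaussian ones.

**Lemma 1.3.** *Suppose $v'$ is known, $|v-v'|\le\beta$, and $\langle v,u\rangle$ can be measured for any $u$ with error at most $\kappa\beta|u|$. Then $O(L^2)$ measurements produce a vector whose law is within $O(e^{-L^2/8}+\kappa L\sqrt n)$ of $\mathcal N(v,L^2\beta^2I)$ in total variation.*

*Proof.* Put $a=(v-v')/(L\beta)$, so $|a|\le1/L$. Draw $G$ and accept it with probability $\min\{1,e^{\langle a,G\rangle-1}\}$. Make at most $\lceil L^2\rceil$ trials, and return $v'+L\beta G$ for the first accepted $G$.

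With exact measurements, each trial succeeds with probability at least $1/(2e)$. The accepted density is proportional to that of $\mathcal N(a,I)$ times $\min\{1,e^{1-\langle a,y\rangle}\}$. This factor differs from 1 on a set of $\mathcal N(a,I)$-measure at most $e^{-L^2/8}$. Measurement error changes each acceptance probability by at most $\kappa|G|/L$. ∎

We call a sample of $\mathcal N(v,L^2\beta^2I)$ an *observation of $v$ with radius $\beta$*. It is *legitimate* if the vector $v'$ supplied by the method is within $\beta$ of $v$. We first study an *ideal run*, in which every observation, legitimate or not, has exactly this law with fresh noise and counts as one call.

Define

$$\phi(u)=F(Su),\qquad u_*=S^{-1}x_*,\qquad\nu=L^3\omega .$$

Then $\phi$ is $\nu$-Lipschitz, $|u_*|\le1$, and $\min\phi=\phi(u_*)=f_*$.

**Lemma 1.4.** *At a point $u$ where $\phi$ is differentiable, $O(1)$ expected calls of the ideal run produce a vector $\zeta+LG$, where $G$ is independent of $\zeta$ and*

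$$\mathbb E\zeta=\nabla\phi(u),\qquad\mathbb E|\zeta|^2\le\nu^2 .$$

*All observations used are legitimate, except with probability $O(Le^{-L^2})$.*

*Proof.* Write $\nabla\phi(u)=p+v$, where $p=\nabla F(Su)\in D$ and $v=(S-I)^\top p\in D_S:=(S-I)^\top D$. One observation of $p$ with radius 1 gives $p+LG$. It remains to estimate $v$ independently.

1) Put $\beta_j=3\cdot2^{-j}\delta^{-1/2}$ and $s_j=\lceil(32C_1L\omega/\beta_j)^2\rceil$. Let $J=O(\log(1/\delta))$ be the first index with $s_J\ge L^2n$. Note that $D_S\subset\beta_0B$, and that $\omega\ge L^3\beta_0/3$ because $n\ge\delta^{-2}$.

Set $v_0=0$. Given $v_j$, average $s_j$ observations of $v$ with radius $\beta_j$, supplying $v_j$. The average is

$$U_j=v+\sigma_jG_j,\qquad\sigma_j=\frac{L\beta_j}{\sqrt{s_j}}\le\frac{\beta_j^2}{32C_1\omega}.$$

For $j=J$, put $v_{J+1}=U_J$. Then $\mathbb Ev_{J+1}=v$ and $\mathbb E|v_{J+1}-v|^2\le\beta_J^2$.

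2) For $j<J$, run the Frank–Wolfe iteration $y_{i+1}=y_i+a_i(q_i-y_i)$ with $y_0=0$ and $a_i=2/(i+2)$. Lemma 1.2(c) supplies $q_i\in C_1D_S$ with $\langle U_j-y_i,q_i-v\rangle\ge0$. The gap $e_i=|U_j-y_i|^2-|U_j-v|^2$ therefore satisfies

$$e_{i+1}\le(1-a_i)e_i+a_i^2(2C_1\beta_0)^2,$$

so $e_i\le O(\beta_0^2/i)$. After $O(L\beta_0^2/\beta_j^2)=O(s_j)$ calls we reach $v_{j+1}\in C_1D_S$ with gap at most $\beta_j^2/8$. Expanding the squares gives

$$|v_{j+1}-v|^2\le2\sigma_j\big(H_{C_1D_S}(G_j)-\langle G_j,v\rangle\big)+\beta_j^2/8 .$$

The bracket has mean at most $C_1\omega$ and is $2C_1\beta_0$-Lipschitz in $G_j$. It exceeds $2C_1\omega$ with probability at most $e^{-L^2}$. Thus $|v_{j+1}-v|^2\le\beta_{j+1}^2$ holds in mean, and also with probability $1-e^{-L^2}$. This proves legitimacy.

3) Choose $j\in\{0,\dots,J\}$ with probability $r_j=1/((J+1)s_j)$. Compute $v_0,\dots,v_{j+1}$ and put $\hat v=(v_{j+1}-v_j)/r_j$. With the remaining probability put $\hat v=0$.

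The means telescope, so $\mathbb E\hat v=v$. Moreover, $\mathbb E|\hat v|^2\le\sum_j4\beta_j^2/r_j=O(L^4\omega^2)$. Since $s_j$ grows geometrically, the expected cost is $\sum_jr_j\,O(s_j)=O(1)$. Take $\zeta=p+\hat v$. ∎

The noise $LG$ has second moment about $n$, whereas $\nu^2$ is about $n\delta$. We now show that only $\nu^2$ has to be paid for. Set

$$N=\lceil1/\delta\rceil,\quad\gamma=\frac\varepsilon N,\quad\eta=\frac1{N^2\varepsilon},\quad h=\frac\gamma{\nu^2},\quad\lambda=\frac h\eta,\quad\tau=\frac{(1-\lambda)hL^2}2,\quad m=\Big\lceil\frac{L^2}\lambda\Big\rceil .$$

Since $N\nu^2\ge L^{12}n$ and $N\varepsilon\le1$,

$$\lambda L^2n\le1,\qquad n\tau\le\varepsilon L^{-10},\qquad\tau\omega^2\le\gamma,\qquad\eta\gamma=N^{-3}.\tag{4}$$

For a probability measure $\mu$, put $\mathcal F_x(\mu)=\mathbb E_\mu\phi+\tau\operatorname{KL}(\mu\,\|\,\mathcal N(x,\eta\tau I))$. Its minimum is the soft Moreau envelope

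$$V(x)=-\tau\log\mathbb E\exp\big(-\phi(x+\sqrt{\eta\tau}\,G)/\tau\big).$$

The minimizer $\pi_x$ has density proportional to $e^{-\phi/\tau}$ with respect to $\mathcal N(x,\eta\tau I)$. Let $\bar\pi_x$ be its mean.

The function $V$ is $\nu$-Lipschitz, and it is convex by Prékopa's theorem. Differentiation gives $\nabla V(x)=(x-\bar\pi_x)/\eta$ and $\nabla^2V\preceq I/\eta$. Furthermore,

$$V\ge f_*,\qquad|\nabla V|^2\le2(V-f_*)/\eta,\qquad V(u_*)\le f_*+\varepsilon .\tag{5}$$

The second bound follows from the first and smoothness. For the third, test $\mathcal F_{u_*}$ on $\mathcal N(u_*,r^2I)$ with $r=\varepsilon/(2\nu\sqrt n)$. Since $1\le\eta\tau/r^2\le(n/\varepsilon)^{O(1)}$, the result is at most $f_*+\varepsilon/2+O(n\tau L)$.

**Lemma 1.5.** *For $x\in2B$, start from $Y_0=x+hLG$ and run*

$$Y_{i+1}=Y_i-h\big(\zeta_i+LG_i+(Y_i-x)/\eta\big),\qquad0\le i<m,\tag{6}$$

*where $\zeta_i+LG_i$ comes from Lemma 1.4 at $Y_i$. Put $\hat p=(x-Y_m)/\eta$ and $\bar p=\mathbb E\hat p$. Then:*

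*(a) $V(x')\ge V(x)+\langle\bar p,x'-x\rangle-5\gamma$ for all $x'\in2B$;*

*(b) $W_2^2(\operatorname{law}Y_m,\pi_x)\le20\eta\gamma$;*

*(c) $\mathbb E\min_{i<m}\phi(Y_i)\le V(x)+9\gamma$.*

*Proof.* 1) Each $Y_i$ has a density, so $\phi$ is almost surely differentiable there. Separating the conditional mean in (6) and using convexity of $|\cdot|^2$, we get

$$\mathbb E|Y_{i+1}-x|^2\le(1-\lambda)\mathbb E|Y_i-x|^2+\lambda\eta^2\nu^2+h^2(\nu^2+L^2n).$$

By (4) and induction, $\mathbb E|Y_i-x|^2\le3\eta^2\nu^2$. Hence $\mathbb E|\zeta_i+(Y_i-x)/\eta|^2\le8\nu^2$.

2) Put $Z_0=x$ and $Z_{i+1}=Y_i-h(\zeta_i+(Y_i-x)/\eta)$. The law $\mu_i$ of $Y_i$ is the law of $Z_i$ convolved with $\mathcal N(0,h^2L^2I)$. Fix $\pi=\pi_{x'}$ and let $d_i=W_2^2(\operatorname{law}Z_i,\pi)$.

The function $\phi_x=\phi+|\cdot-x|^2/(2\eta)$ is $1/\eta$-strongly convex. Couple $Y_i$ optimally with $\pi$, draw $\zeta_i$ conditionally on $Y_i$ alone, and expand the square. This gives

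$$d_{i+1}\le(1-\lambda)W_2^2(\mu_i,\pi)+2h(\mathbb E_\pi\phi_x-\mathbb E_{\mu_i}\phi_x)+8h\gamma .$$

Up to a constant, $\mathcal F_x(\mu)=\mathbb E_\mu\phi_x+\tau\operatorname{Ent}\mu$. Since $(1-\lambda)h^2L^2=2h\tau$, (F4) yields

$$d_{i+1}\le(1-\lambda)d_i+2h\big(\mathcal F_x(\pi)-\mathcal F_x(\mu_i)\big)+8h\gamma .$$

We have $|\bar\pi_{x'}-x'|\le\eta\nu$, so (F3) gives $d_0\le(n/\varepsilon)^{O(1)}$. Thus $q=(1-\lambda)^m\le e^{-L^2}$ satisfies $qd_0\le\eta\gamma$. Iterating,

$$d_m\le2\eta(1-q)\big(\mathcal F_x(\pi)-\overline{\mathcal F}\big)+9\eta\gamma,\tag{7}$$

where $\overline{\mathcal F}\ge V(x)$ is a convex combination of the numbers $\mathcal F_x(\mu_i)$, $i<m$.

3) Take $x'=x$. Then (7) gives $d_m\le9\eta\gamma$, and (b) follows because $h^2L^2n\le\eta\gamma$. Since $d_m\ge0$, it also gives $\overline{\mathcal F}\le V(x)+9\gamma$. This proves (c), as $\mathbb E\phi(Y_i)\le\mathcal F_x(\mu_i)$.

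For general $x'$, put $y=\mathbb EY_m=\mathbb EZ_m$ and $b=\bar\pi_{x'}$. Then $|y-b|^2\le d_m$ and

$$V(x)\le\mathcal F_x(\pi)=V(x')+\frac{|b-x|^2-|b-x'|^2}{2\eta}.$$

So (7) implies

$$|y-b|^2-|b-x|^2+|b-x'|^2\le2\eta\big(V(x')-V(x)\big)+9\eta\gamma .$$

The left side equals $|b-y-x'+x|^2+2\eta\langle\bar p,x'-x\rangle$, which proves (a). ∎

The mirror map is built from the sublevel set. Let $\Pi$ be the Euclidean projection onto $S^{-1}K\subset2B$, and put

$$\psi(\theta)=\max_{z\in S^{-1}K}\big\{\langle\theta,z\rangle-\tfrac12|z|^2\big\},\qquad\Psi(\theta)=\mathbb E\psi(\theta+G/\omega).$$

**Lemma 1.6.** *The function $\Psi$ is convex, and $\nabla\Psi$ is 1-Lipschitz with values in $2B$. Moreover,*

$$\Psi(0)\le1,\qquad\Psi(\theta)\ge\langle\theta,u_*\rangle-\tfrac12,\qquad\mathbb E\Psi(\theta+\sigma G)\le\Psi(\theta)+\tfrac12\sigma^2\omega^2 .\tag{8}$$

*With $O(nN^9(|\theta|^2+N))$ expected calls one can find $z\in2B$ with $\mathbb E|z-\nabla\Psi(\theta)|^2\le N^{-3}$.*

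*Proof.* 1) We have $\nabla\psi=\Pi$, which gives the claims about $\nabla\Psi$. The first two bounds follow from (2) and from $\langle\theta,u_*\rangle-\frac12\le\psi(\theta)\le H_{S^{-1}K}(\theta)$. Gaussian integration by parts gives

$$\Delta\Psi(\theta)=\omega\,\mathbb E\langle G,\Pi(\theta+G/\omega)\rangle\le\omega^2 .$$

The heat equation then gives the third bound.

2) The constraint $f(Sz)\le4\delta$ holds at $u_*$ with slack at least $\delta$. By the Slater bound on the multiplier, $\Pi(\theta')$ is the minimizer over $2B$ of

$$\tfrac12|z|^2-\langle\theta',z\rangle+\delta^{-1}(2+4|\theta'|)\,(f(Sz)-4\delta)_+ .$$

This function is 1-strongly convex, and its Lipschitz constant is $\Lambda=O((1+|\theta'|)N^{3/2})$. The two-point gradient estimator has second moment $O(n\Lambda^2)$ and an arbitrarily small smoothing radius [5]. Hence $t$ stochastic gradient steps give mean squared distance $O(n\Lambda^2/t)$ from $\Pi(\theta')$ [21]. Take $t=O(n\Lambda^2N^3)$ and average over $O(N^3)$ independent points $\theta'=\theta+G/\omega$. ∎

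Put $\alpha_k=\eta k/8$ and $\Gamma_k=\alpha_1+\dots+\alpha_k$, with $\Gamma_0=0$. Then $\alpha_k^2\le\eta\Gamma_k/4$ and $\Gamma_N\ge1/(16\varepsilon)$.

---

**Algorithm 1.** Accelerated mirror descent with Langevin steps.

1. Compute $c$ and $S$ by Lemma 1.1.
2. Set $\theta_0=0$. Compute $z_0\approx\nabla\Psi(0)$ by Lemma 1.6 and set $y_0=z_0$.
3. For $k=1,\dots,N$:
   - set $x_k=(\Gamma_{k-1}y_{k-1}+\alpha_kz_{k-1})/\Gamma_k$;
   - run (6) at $x_k$ to obtain $\hat p_k$, and set $\theta_k=\theta_{k-1}-\alpha_k\hat p_k$;
   - compute $z_k\approx\nabla\Psi(\theta_k)$ by Lemma 1.6;
   - set $y_k=(\Gamma_{k-1}y_{k-1}+\alpha_kz_k)/\Gamma_k$.
4. Run (6) at $y_N$.

**Output:** the projection onto $Q$ of the queried point with the smallest value of $f$.

---

**Theorem 1.1.** *Let $n\ge1$, $\delta\ge0$ and $0<\varepsilon\le1/4$. There is a randomized method that makes*

$$\tilde O\big(n\,\varepsilon^{-2}\max\{\delta,\varepsilon^{1/8}\}\big)$$

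*calls and, for every convex 1-Lipschitz $f$ and every selection $\nabla_\delta f$, returns $\hat x\in Q$ with $f(\hat x)\le\min_Qf+\varepsilon$ with probability at least $2/3$.*

*Proof.* We use the reductions above. It suffices to reach error $O(\varepsilon)$. Steps 1–4 concern the ideal run of Algorithm 1, conditionally on (2).

1) Put $\bar z_k=\nabla\Psi(\theta_k)$. Define $\bar x_k,\bar y_k$ by the averaging formulas of the algorithm, with $\bar z$ in place of $z$. By Lemma 1.6 and convexity, $\mathbb E|x_k-\bar x_k|^2$ and $\mathbb E|y_k-\bar y_k|^2$ are at most $\eta\gamma$.

Let $\bar p_k$ be the mean of $\hat p_k$ given the past. Lemma 1.5(b) gives $|\bar p_k-\nabla V(x_k)|^2\le20\gamma/\eta$. By smoothness,

$$V(\bar y_k)\le V(x_k)+\langle\bar p_k,\bar y_k-x_k\rangle+\eta^{-1}|\bar y_k-x_k|^2+10\gamma .$$

Multiply by $\Gamma_k$ and apply Lemma 1.5(a) at $\bar y_{k-1}$ and at $u_*$. Use $\bar y_k-\bar x_k=\alpha_k(\bar z_k-\bar z_{k-1})/\Gamma_k$ in the quadratic term. For $e_k=\Gamma_k\,\mathbb E(V(\bar y_k)-V(u_*))$ this gives

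$$e_k\le e_{k-1}+\mathbb E\big[\alpha_k\langle\bar p_k,\bar z_k-u_*\rangle+\tfrac12|\bar z_k-\bar z_{k-1}|^2\big]+17\Gamma_k\gamma .\tag{9}$$

Put $\Psi_*(\theta)=\Psi(\theta)-\langle\theta,u_*\rangle$. Since $\Psi$ is convex with 1-Lipschitz gradient,

$$\alpha_k\langle\hat p_k,\bar z_k-u_*\rangle+\tfrac12|\bar z_k-\bar z_{k-1}|^2\le\Psi_*(\theta_{k-1})-\Psi_*(\theta_k).\tag{10}$$

2) It remains to bound the effect of the noise $\xi=\alpha_k(\bar p_k-\hat p_k)$. Condition on the past, so that $\xi=(\alpha_k/\eta)(Y_m-\mathbb EY_m)$. With $\theta'=\theta_{k-1}-\alpha_k\bar p_k$, we have $\bar z_k=\nabla\Psi(\theta'+\xi)$.

Couple $Y_m$ optimally with $X\sim\pi_{x_k}$. Write $\xi=\xi'+\xi''$, where $\xi'=(\alpha_k/\eta)(X-\mathbb EX)$. Both parts are centered, and $\mathbb E|\xi''|^2\le20\alpha_k^2\gamma/\eta$. By convexity,

$$\begin{aligned}\mathbb E\langle\xi,\bar z_k-u_*\rangle&\le\mathbb E\Psi(\theta'+2\xi)-\mathbb E\Psi(\theta'+\xi)\\&\le\tfrac12\mathbb E\Psi(\theta'+4\xi')+\tfrac12\mathbb E\Psi(\theta'+4\xi'')-\Psi(\theta').\end{aligned}$$

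Use (F3) and (8) for $\xi'$, and smoothness for $\xi''$. By (4),

$$\mathbb E\langle\xi,\bar z_k-u_*\rangle\le\frac{4\alpha_k^2\tau\omega^2}\eta+\frac{80\alpha_k^2\gamma}\eta\le21\Gamma_k\gamma .\tag{11}$$

3) Combine (9)–(11), sum over $k$, and use (8):

$$\mathbb EV(\bar y_N)-V(u_*)\le\frac3{2\Gamma_N}+38N\gamma\le62\varepsilon .$$

By (5) and smoothness,

$$V(y_N)-f_*\le2\big(V(\bar y_N)-f_*\big)+|y_N-\bar y_N|^2/\eta .$$

So $\mathbb EV(y_N)-f_*=O(\varepsilon)$. By Lemma 1.5(c), the last chain satisfies $\mathbb E\min_{i<m}\phi(Y_i)-f_*=O(\varepsilon)$.

4) The chains make $(N+1)m=\tilde O(\nu^2/\varepsilon^2)=\tilde O(n\delta/\varepsilon^2)$ steps, each of expected cost $O(1)$.

For $x\in2B$, (5) gives $|x-\bar\pi_x|=\eta|\nabla V(x)|\le\sqrt{2\eta\varepsilon}+3$. Together with (F3) and Lemma 1.5(b), this yields $\mathbb E|x-Y_m|^2=O(1)$. Hence $\mathbb E|\theta_k|^2=O(N^4)$, and all uses of Lemma 1.6 together cost $O(nN^{14})$ in expectation. Since $\varepsilon\le\delta^8$, this cost and that of Lemma 1.1 are $\tilde O(n\delta/\varepsilon^2)$.

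5) We now implement the observations with values of $f$. In the ideal run, every iterate $Y$ of (6) has an independent $\mathcal N(0,h^2L^2I)$ summand. The function

$$\chi(u)=\phi(Y+u)-\phi(Y)-\langle\nabla\phi(Y),u\rangle$$

is convex and nonnegative. Smoothing $\phi$ by this Gaussian makes its gradient $\nu/(hL)$-Lipschitz, so $\mathbb E\chi(u)\le\nu|u|^2/(2hL)$. The ball $B$ lies in the convex hull of the $2n$ signed coordinate vectors of length $\sqrt n$. Therefore

$$\mathbb E\sup_{|u|\le1}\chi(tu)/t\le n^2\nu t/(hL).$$

The numbers of iterates and observations are polynomial in $n/\varepsilon$, as are the inverse radii and the moments $\mathbb E|Y|^2$. Let $t$ be a sufficiently high fixed power of $\varepsilon/n$, and compute $F$ within $t^2$ by Lemma 1.2(b). By Markov's inequality, with probability $0.99$ the following holds at every iterate: each directional derivative of $\phi$ can be measured in $O(L)$ calls, with error per unit length below any prescribed fixed power of $\varepsilon/n$.

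These derivatives measure both vectors in Lemma 1.4, because

$$\langle p,u\rangle=\langle\nabla\phi,S^{-1}u\rangle,\qquad\langle v,u\rangle=\langle\nabla\phi,u-S^{-1}u\rangle .$$

Generate every observation by Lemma 1.3. Couple the real and ideal runs one observation at a time, until the first illegitimate observation or failure of the measurement bound. By Lemmas 1.3 and 1.4, the runs coincide with probability at least $0.98$, and the cost grows only by a power of $L$.

The real run evaluates $F(SY_i)$ for every $i<m$, so it queries a point where $f\le\phi(Y_i)+t^2$. Finally, apply Markov's inequality to the error and to the cost, with failure probability $0.1$ each, and stop the method if it exceeds its budget. The total failure probability is below $1/3$. ∎

The next theorem shows that deterministic methods cannot obtain this gain. It also shows that δ-subgradients do not reduce the number of exact subgradients needed. The hard function is Nemirovski's [22], and the block argument in (a) follows Wu et al. [23].

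**Theorem 1.2.** *Let $Q=B$, $0<\varepsilon<\delta$ and $\varepsilon\le1/4$. Put*

$$\Delta=\min\{\delta,2\varepsilon\},\qquad k=\lfloor\Delta^{-2}\rfloor\ge\frac1{8\varepsilon^2},\qquad b=\frac{\Delta-\varepsilon}{k+1},$$

*and suppose $n\ge Cb^{-2}\log(2n)$ for a large constant $C$.*

*(a) Every deterministic method that guarantees error at most $\varepsilon$ makes at least $k\lfloor n/4\rfloor$ calls in the worst case.*

*(b) Suppose instead that there are two kinds of calls. A coarse call at $x$ returns an affine minorant of $f$ that is within $\delta$ of $f$ at $x$. An exact call returns $f(x)$ and a subgradient. A randomized method with at most $e^{nb^2/400}$ coarse calls needs at least $k$ exact calls to reach error $\varepsilon$ with probability $2/3$.*

*Proof.* 1) For orthonormal $a_1,\dots,a_k$, put

$$f_t(x)=\max\Big\{-\Delta,\ |x|-2,\ \max_{i\le t}(\langle a_i,x\rangle-ib)\Big\},\qquad f=f_k .$$

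The minimum $-\Delta$ is attained at $-\Delta\sum_ia_i\in B$. Say that $a_i$ is *hidden* from $x$ if $|\langle a_i,x\rangle|\le b|x|/7$.

Suppose $a_t,\dots,a_k$ are hidden from $x$. Considering $|x|\le3$ and $|x|>3$ separately, we see that the pieces with $i>t$ are inactive in $f$ at $x$, and those with $i\ge t$ are inactive in $\max\{f,0\}$. If $x\in B$, then also $f(x)>-(k+1)b=-\Delta+\varepsilon$.

A uniform unit vector in a subspace of dimension at least $n/2$ is hidden from a given point, except with probability $2e^{-nb^2/196}$.

2) For (a), count the output as a last query and divide the queries into $k$ blocks of at most $\lfloor n/4\rfloor$. In block $t$, return the value of $\max\{f_{t-1},-tb\}$ and the gradient of an active piece. A repeated query receives its old answer. After the block, choose $a_t$ orthogonal to its queries and to $a_1,\dots,a_{t-1}$, and hidden from all earlier queries. A union bound shows that such a vector exists.

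By step 1, all returned values are values of $f$. A returned vector is a subgradient of $f$ unless it comes from the constant piece $-tb$. In that case it is zero and $f(x)<0\le\min f+\delta$, so it is a δ-subgradient. Since $a_k$ is hidden from the output, the error exceeds $\varepsilon$.

3) For (b), choose the frame uniformly at random. The coarse oracle returns a supporting affine function of $\max\{f,0\}-\Delta$, which lies between $f-\delta$ and $f$. Both oracles break ties in a fixed order.

Simulate the method with $f_t$ in place of $f$, where $t$ counts the exact calls so far, including the current call. A query made after $t-1$ exact calls then depends on the frame only through $a_1,\dots,a_{t-1}$. By a union bound, with probability above $1/2$ the vectors $a_t,\dots,a_k$ are hidden from every such query, for all $t$.

On this event the simulation agrees with the true run, by step 1. If there are fewer than $k$ exact calls, $a_k$ is hidden from the output. Averaging over the frame gives a fixed instance on which the method fails with probability above $1/2$. ∎

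For example, at $\delta=2\varepsilon$ and in high dimension, deterministic methods need $\Omega(n\varepsilon^{-2})$ calls, while $\tilde O(n\varepsilon^{-15/8})$ calls suffice with randomization.

We return to the constrained problem of [1].

**Corollary 1.1.** *Let $f$ and $g$ be convex and 1-Lipschitz, each given by values and δ-subgradients. Suppose the problem $f_*=\min\{f(x):x\in Q,\ g(x)\le0\}$ is feasible. With the number of calls in (1) one can find, with probability at least $2/3$, a point $\hat x\in Q$ such that*

$$f(\hat x)\le f_*+\varepsilon,\qquad g(\hat x)\le\varepsilon .$$

*Proof.* A δ-subgradient of the active function is a δ-subgradient of $\max\{f-t,g\}$. Minimize this maximum over $Q$ to error $\varepsilon/2$ by Theorem 1.1, repeating $O(L)$ times and keeping the best point. Accept $t$ if the value found is at most $\varepsilon/2$.

Run bisection on $[f(x)-2,f(x)+2]$ for any $x\in Q$. With probability at least $2/3$, all $O(L)$ minimizations succeed. Then every tested $t\ge f_*$ is accepted, so the search ends with an accepted $t\le f_*+\varepsilon/2$. Return its point. ∎

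We do not know whether the factor $\delta$ in (1) is optimal, but it cannot be improved beyond $\delta^2$ in high dimension. The hard functions $f_0$ of [6] are positively homogeneous and 2-Lipschitz. For $\delta\le1$, take $f=\max\{\delta f_0/12,\ |x|-2\}$. Zero is a δ-subgradient wherever the first term is active, so each call can be simulated by one value of $f_0$ on $B$. By [6], $\tilde\Omega(n\min\{n,\delta^2/\varepsilon^2\})$ calls are necessary when $\varepsilon/\delta$ is below a small constant. The optimal power of $\delta$ therefore lies between 1 and 2. The exponent $1/8$ comes from the cost of Lemma 1.6 and has not been optimized.

**References**

1. F. S. Stonyakin. Adaptive mirror descents for convex programming problems using δ-subgradients (in Russian). arXiv, December 2020.
2. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
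3. E. Gladin, A. Gasnikov, P. Dvurechensky. Accuracy certificates for convex minimization with inexact oracle. arXiv:2310.00523.
4. V. Yu. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes* 59, 1996.
5. O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18, 2017.
6. H. Zhang, C. Zhang, Z. Qi, Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558.
7. P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization. arXiv:2607.13335.
8. N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, J. Sohl-Dickstein. Guided evolutionary strategies. ICML, 2019.
9. E. M. Chayti, A. Mirrokni, M. Jaggi. Partially informed stochastic optimization via zeroth-order residual tracking. arXiv:2610.13871.
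10. P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.
11. P. Bizeul. Optimal $MM^*$ bounds for convex bodies. arXiv:2607.29458.
12. G. Hargé. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probab. Theory Related Fields* 130, 2004.
13. A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. *JMLR* 20, 2019.
14. V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.
15. C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 2015.
16. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.
17. P. Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. ICLR, 2017.
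18. J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
19. Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.
20. Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.* 103, 2005.
21. A. Rakhlin, O. Shamir, K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. ICML, 2012.
22. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
23. W. Wu et al. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230.
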